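\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Asymptotic Sensing Radius of a Squared-Exponential Field
and the Time a Large Robot Team Needs to Learn It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far from all measurements a planar Gaussian field with a
squared-exponential kernel can be predicted with mean square error at most
$\Delta$. Suryan and Tokekar based their planning algorithms on a radius
$r_{max}$ that does not depend on the number of measurements. That radius is
known to be too small. We show that, for length scale $l$, fixed tolerance and
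fixed positive noise variance, the true radius for $n$ measurements is
\[
\frac{l}{\pi}\sqrt{2\log n}+\frac{r_{max}}{\sqrt2}+o(1)\qquad(n\to\infty).
\]
We prove a lower bound on the error of every placement and construct placements
that match it. We then determine, up to an additive $o(1)$, the minimum time in
which $k$ robots can learn the field on a large environment that is star-shaped
about their depot. This result assumes a fixed positive measurement time and
$R^{1+\zeta}\le k\le e^{\sqrt R}$, where $R$ is the radius of the environment in
length scales and $\zeta>0$ is fixed.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{aps} of soil nutrients, water quality and radiation are built
from measurements at finitely many places. A statistical model supplies the
values everywhere else. When robots collect the measurements, the cost of the
survey depends on how close they must come to each point of the map. A planner
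needs a distance that is close enough. A proof that the planner is nearly
optimal needs a distance that is too far.

Suryan and Tokekar~\cite{ST} studied this question for a Gaussian Process (GP)
with a squared-exponential kernel, signal variance $\sigma_0^2$ and length scale
$l$. They require the Mean Square Error (MSE) to be at most $\Delta<\sigma_0^2$
everywhere. Their lower bounds rest on the claim~\cite[Lemma~1]{ST} that each
point needs a measurement within distance
\begin{equation}\label{eq:rmax}
r_{max}=l\sqrt{-\log(1-\Delta/\sigma_0^2)}.
\end{equation}
The claim is correct if all measurements share one location. Dutta et
al.~\cite{DWTS} refuted it in general with a four-point example. They pointed
out that a valid radius would be useful, and proceeded by assuming that distant
points are uncorrelated.

We keep the exact kernel and study two problems:
\begin{enumerate}
\item finding the largest distance from which $n$ noisy measurements can predict
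a point with MSE at most $\Delta$; and
\item finding the minimum time in which a large team of robots can achieve this
accuracy throughout an environment.
\end{enumerate}
Our contributions are as follows.
\begin{itemize}
\item We give a necessary condition for every placement
(Lemma~\ref{lem:nec}). For fixed noise, draw a disk of radius
$\frac l\pi\sqrt{2\log n}+o(1)$ around each measurement. The MSE at $x$, divided
by $\sigma_0^2$, is at least the probability that a normal vector with mean $x$
and covariance $l^2I/4$ misses all the disks, less $o(1)$. Distant measurements
can be discounted when counting $n$.
\item We show that the condition is asymptotically tight for each fixed convex
uncovered region, in any fixed dimension (Theorem~\ref{thm:radius}). In the
plane this gives the radius stated in the abstract. Its leading term does not
depend on $\Delta$, and~\eqref{eq:rmax} reappears as the second term, divided by
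$\sqrt2$.
\item We solve the multi-robot problem of~\cite{ST} up to an additive $o(1)$ for
star-shaped environments of radius $R\to\infty$, with $l=1$, fixed positive
measurement time and $R^{1+\zeta}\le k\le e^{\sqrt R}$ robots
(Theorem~\ref{thm:team}). On a dilated convex polygon, the best plan saves
$\frac2\pi\sqrt{2\log k}+O(1)$ over a round trip to the farthest point.
\end{itemize}
These results are asymptotic, and we do not give numerical bounds on the error
terms.

Section~\ref{sec:related} reviews earlier work and the facts about GPs that we
use. Section~\ref{sec:main} states and solves the two problems.
Section~\ref{sec:examples} works out examples, and
Section~\ref{sec:conclusion} concludes. Two analytic lemmas are proved in the
appendices.

\section{Related Work and Background}\label{sec:related}
We first discuss planning with a guaranteed error, and then prediction far from
the data.

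\subsection{Sensor Placement and Mobile Sensing}
The algorithms of~\cite{ST} cover the environment with small disks and measure
at their centers. Dutta et al.~\cite{DWTS} improve the covering with hexagons.
Their guarantees treat points more than $\sqrt6\,l$ apart as uncorrelated.
Jakkala et al.~\cite{JAOA} extend the covering approach to general kernels by
recording which points a single measurement predicts well enough. In these
planners, each point is certified by one nearby location. We quantify what is
gained when many locations certify a point jointly.

\subsection{Prediction Away from the Data}
An analytic field is determined by exact observations on an open
set~\cite{Stein}. Accordingly, the squared-exponential kernel lacks the
no-empty-ball property of Vazquez and Bect~\cite{VB}; see
Yarotsky~\cite{Yar}. Thus no radius independent of $n$ can be valid. Karvonen
and Oates~\cite{KO} quantify how fast the variance vanishes on a fixed domain.
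Cai et al.~\cite{CCX} give conditions under which it is large far from the data.

Extrapolation from perturbed data has also been studied in the worst case.
Demanet and Townsend~\cite{DT} treat functions analytic in an ellipse. Batenkov
et al.~\cite{BDM} treat entire functions seen through a prescribed window, and
find a range that grows with the logarithm of the inverse noise level. In our
setting an upper bound of order $\sqrt{\log n}$ on the radius is elementary
(Section~\ref{sec:compare}). To our knowledge, the sharp constant, the second
term and the resulting mission times are new.

Our tools have classical origins. The predictor is a minimum-phase filter in the
manner of Wiener~\cite{Wiener}. Dokuchaev~\cite{Dok} builds related predictors
for rapidly decaying spectra. The lower bound makes an entire function by
replacing a continuous mass distribution with unit point masses. This device
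comes from the theory of Beurling--Malliavin multipliers~\cite{Koosis}, and
Glass~\cite{Glass} used it in control theory. We reduce a continuous design to
few points and allocate repetitions as Elfving~\cite{Elfving} does.

\subsection{Gaussian Processes}
From now on we choose units with $\sigma_0=l=1$, so that $0<\Delta<1$. The field
$F$ is a centered GP on $\R^d$ with kernel $\kappa(x,y)=e^{-|x-y|^2/2}$. The
dimension $d$ is fixed. We write $\hat h(\xi)=\int h(y)e^{iy\cdot\xi}dy$ and set
\[
\varphi(y)=(2/\pi)^{d/4}e^{-|y|^2},\qquad
\hat\varphi(\xi)=c_de^{-|\xi|^2/4},\qquad c_d=(2\pi)^{d/4}.
\]
Since $\kappa(x,y)=(\varphi*\varphi)(x-y)$, the reproducing kernel Hilbert space
of $\kappa$ is
\[
H=\{\varphi*h:h\in L^2(\R^d)\},\qquad\|\varphi*h\|_H=\|h\|_2.
\]
Every $f\in H$ satisfies $\sup|f|\le\|f\|_H$. The functions
$e_\alpha(y)=e^{-|y|^2/2}y^\alpha/\sqrt{\alpha!}$, indexed by multi-indices
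$\alpha$, form an orthonormal basis of $H$~\cite{SHS}.

Let $\gamma(A)=\int_A\varphi^2$, the centered normal law with covariance $I/4$.
For a unit vector $v$, the half-space $\{y\cdot v\le s\}$ has measure
$\Phi(2s)$, where $\Phi$ is the standard normal distribution function. In the
plane, the disk $\{|y|\le s\}$ has measure $1-e^{-2s^2}$.

For $W>1$, put $\beta=\sqrt{1-W^{-2}}$ and define the windowed function
$f_W(y)=f(\beta y)e^{-|y|^2/(2W^2)}$. Then
\begin{equation}\label{eq:window}
f_W(0)=f(0),\qquad\|f_W\|_H\le\|f\|_H.
\end{equation}
Indeed, $\kappa(x,y)=\kappa(\beta x,\beta y)\,\kappa(x/W,y/W)$. In the space of
a product of two kernels, the norm of a product of functions is at most the
product of their norms in the two factor spaces~\cite{Aronszajn}. Here those
norms are $\|f\|_H$ and $1$.

\subsection{Mean Square Error}
A \emph{design} is a list $X=(x_1,\dots,x_n)$ of points, with repetitions
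allowed. Each measurement returns $F(x_j)$ plus independent Gaussian noise of
variance $\omega^2>0$. The best predictor is linear, and its MSE is the
posterior variance. In terms of $H$ (see~\cite{KHSS}),
\begin{equation}\label{eq:primal}
\MSE(x\mid X)=\min_{a\in\R^n}\Big\{\sup_{\|f\|_H\le1}
\Big|f(x)-\sum_ja_jf(x_j)\Big|^2+\omega^2\sum_ja_j^2\Big\}.
\end{equation}
By the Cauchy--Schwarz inequality, every $f\in H$ therefore satisfies
\begin{equation}\label{eq:dual}
f(x)^2\le\MSE(x\mid X)\Big(\|f\|_H^2+\omega^{-2}\sum_jf(x_j)^2\Big).
\end{equation}
Adding measurements never increases the MSE. Moreover, $\sqrt{\MSE(x\mid X)}$ is
$1$-Lipschitz in $x$. This is because it is the $L^2$ distance from $F(x)$ to
the span of the observations, and $\mathbb E(F(x)-F(y))^2\le|x-y|^2$.

\section{Bounds and Algorithms}\label{sec:main}
We now define the two problems. The second is Problem~3 of~\cite{ST}.

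\begin{problem}[Sensing radius]\label{prob:radius}
Find the supremum $r^*(n)$ of all $r$ for which some planar design of at most
$n$ measurements, each at distance at least $r$ from the origin, has
$\MSE(0\mid X)\le\Delta$.
\end{problem}

\begin{problem}[Multi-robot]\label{prob:team}
A team of $k$ robots leaves a depot at the origin and returns to it. The robots
move in the plane at unit speed and measure at points of a compact environment
$U\subset\R^2$. Each measurement takes time $\eta>0$. Find the infimum $T_k^*$
of the time at which the last robot returns, subject to
$\MSE(x\mid X)\le\Delta$ for all $x\in U$, where $X$ lists the measurements of
the whole team.
\end{problem}

Both solutions follow from one pair of matching conditions. Their parameter $W$
is the frequency at which the spectral density $e^{-|\xi|^2/2}$ falls to the
noise level $\omega^2/n$.

\subsection{Necessary and Sufficient Conditions}
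For $W>0$ and real $t$, define
\[
q(t)=\tfrac14\min(t^2,W^2),\qquad
\theta(t)=\frac1{2\pi}\int_0^t\lambda
\log\left|\frac{W+\lambda}{W-\lambda}\right|d\lambda.
\]
The function $\theta$ is odd and strictly increasing. With absolute implied
constants,
\begin{equation}\label{eq:theta}
\theta'(t)\asymp t^2/W\quad(|t|\le W/2),\qquad
\lim_{t\to\infty}\theta'(t)=W/\pi.
\end{equation}

\begin{lemma}\label{lem:phase}
(a) There is a function $\Theta$, analytic in the upper half-plane and
continuous on its closure, such that $\Theta=q+i\theta$ on $\R$ and
$\Theta(z)-iWz/\pi$ is bounded.

(b) The measure $d\mu=\theta'(\lambda)\,d\lambda/\pi$ on $(0,\infty)$ satisfies
\[
\int\log|1-t^2/\lambda^2|\,d\mu(\lambda)=-q(t)\quad(t\in\R),\qquad
\int\lambda^{-2}d\mu(\lambda)=\tfrac14.
\]
\end{lemma}

The proof is in Appendix~\ref{app:phase}. Part (a) gives a filter that nearly
undoes convolution with $\varphi$ from a distance $W/\pi$. Part (b) gives a
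substitute for $\varphi$ that vanishes beyond essentially the same distance,
which is why our two conditions match. The substitute is constructed in
Appendix~\ref{app:psi}.

\begin{lemma}\label{lem:psi}
For large $W$ there is a real even function $\psi\in L^2(\R^d)$, supported in a
ball of radius $\tau=W/\pi+O(W^{-1/8})$ about the origin, such that as
$W\to\infty$:
\begin{enumerate}
\item[(a)] $|\hat\psi(\xi)|\le(1+o(1))\hat\varphi(\xi)$ uniformly for
$|\xi|\le W$;
\item[(b)] $\int_{|\xi|>W}|\hat\psi|^2=o(e^{-W^2/2})$;
\item[(c)] $\|\psi-\varphi\|_2\to0$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Necessary Condition]\label{lem:nec}
There are numbers $\eps_W>0$, depending only on $W$ and $d$ and tending to zero
as $W\to\infty$, with the following property. Let $W\ge2$ and $\omega>0$. If a
design $X$ and a point $x$ satisfy
\begin{equation}\label{eq:count}
\sum_je^{-|x_j-x|^2/W^2}\le\omega^2e^{W^2/2},
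\end{equation}
then
\[
\MSE(x\mid X)\ge
\gamma\big\{y:|x+y-x_j|>W/\pi+\eps_W\text{ for all }j\big\}-\eps_W.
\]
In particular, this holds whenever $n\le\omega^2e^{W^2/2}$.
\end{lemma}

\begin{proof}
We may take $x=0$. We may also take $W$ large, since $\eps_W=1$ makes the claim
trivial. Every $o(\cdot)$ below is uniform in $X$ and $\omega$. With $\psi$ and
$\tau$ from Lemma~\ref{lem:psi}, set
\[
D=\{y:|y|\le W,\ |y-x_j|>\tau+2/W\text{ for all }j\},\qquad h=\varphi\one_D.
\]
Then $\|h\|_2^2=\gamma(D)\le1$. We have $1-\beta\le W^{-2}$ and $\tau+2/W\le W$.
Hence every $y\in D$ satisfies
\[
|y-\beta x_j|\ge\beta|y-x_j|-(1-\beta)|y|>\tau.
\]
It follows that $(\psi*h)(\beta x_j)=0$ for all $j$. By
Lemma~\ref{lem:psi}(c), $(\psi*h)(0)=\gamma(D)+o(1)$.

Define $f$ by $\hat f=\hat\psi\,\hat h\,\one_{\{|\xi|\le W\}}$.
Lemma~\ref{lem:psi}(a) gives $f\in H$ and $\|f\|_H^2\le\gamma(D)+o(1)$.
Lemma~\ref{lem:psi}(b), Fourier inversion and the Cauchy--Schwarz inequality
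give $\sup|f-\psi*h|=o(e^{-W^2/4})$. Thus $f(0)=\gamma(D)+o(1)$ and,
by~\eqref{eq:count},
\[
\omega^{-2}\sum_jf_W(x_j)^2
=\omega^{-2}\sum_jf(\beta x_j)^2e^{-|x_j|^2/W^2}=o(1).
\]
Apply~\eqref{eq:dual} to $f_W$ and use~\eqref{eq:window}. For some positive
$\delta=o(1)$, we obtain
\[
\MSE(0\mid X)\ge\frac{\max(\gamma(D)-\delta,0)^2}{\gamma(D)+\delta}
\ge\gamma(D)-3\delta.
\]
The lemma follows because $\gamma\{|y|>W\}\to0$ and $\tau+2/W=W/\pi+o(1)$.
\end{proof}

Next we show that the bound can be approached for any convex uncovered region.

\begin{lemma}[Sufficient Condition]\label{lem:suf}
Let $K\subset\R^d$ be nonempty, closed and convex, and let $\eps>0$. There is
$W_0=W_0(K,\eps)$ such that, for all $W\ge W_0$ and $\omega>0$, some design $X$
satisfies:
\begin{enumerate}
\item[(a)] it has at most $\frac12\omega^2e^{W^2/2}+(9W^4)^d$ measurements, at
no more than $(9W^4)^d$ distinct locations;
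\item[(b)] each location is at distance at least $W/\pi$ from $K$ and at most
$W^2$ from the origin;
\item[(c)] $\MSE(0\mid X)\le\gamma(K)+\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
The empty design handles $K=\R^d$, so assume $K\ne\R^d$. Constants may depend on
$K$ and $\eps$, but not on $W$ or $\omega$.

\emph{Step 1: splitting the complement.}
The complement of $K$ is a countable union of open half-spaces disjoint from
$K$. We can therefore choose finitely many unit vectors $v_i$, real numbers
$s_i$ and a margin $m\in(0,1)$ such that $K\subset\{y\cdot v_i\le s_i\}$ for
each $i$, and the set $A=\bigcup_i\{y\cdot v_i>s_i+m\}$ has
$1-\gamma(A)\le\gamma(K)+\eps/3$. Partition $A$ into measurable sets
$A_i\subset\{y\cdot v_i>s_i+m\}$ and put $\chi_i=\varphi\one_{A_i}$. Then
$\|\varphi-\sum_i\chi_i\|_2^2\le\gamma(K)+\eps/3$.

\emph{Step 2: a continuous predictor.}
Let $V=W-m$, and take $\Theta$ from Lemma~\ref{lem:phase} with $V$ in place of
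$W$. For each $i$, use coordinates whose first axis is $v_i$ and write
$\xi=(\xi_1,\xi')$. For a constant $B$, define
\[
\hat g_i(\xi)=c_d^{-1}\,\hat\chi_i(\xi)\,e^{\Theta(\xi_1)}\,
e^{|\xi'|^2/4}\one_{\{|\xi'|\le B\}}.
\]
The factors involving $\xi'$ are absent if $d=1$. The function $g_i$ is real
because $\Theta(-t)=\overline{\Theta(t)}$.

By the Paley--Wiener theorem, an $L^2$ function on $\R$ vanishes to the left of
$s$ exactly when its Fourier transform is $e^{is\xi_1}$ times a function in the
Hardy space $H^2$ of the upper half-plane. By Lemma~\ref{lem:phase}(a),
$e^{\Theta(\xi_1)}$ is $e^{iV\xi_1/\pi}$ times a bounded analytic function.
Applying the theorem for almost every $\xi'$, we find that $g_i$ is supported in
\begin{equation}\label{eq:support}
\{y:y\cdot v_i\ge s_i+m+V/\pi\}.
\end{equation}

The Fourier transform of $\varphi*g_i$ is
$\hat\chi_i\,e^{\Theta(\xi_1)-\xi_1^2/4}\one_{\{|\xi'|\le B\}}$. The exponential
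has modulus at most one, and by~\eqref{eq:theta} it tends to one pointwise as
$W\to\infty$. By dominated convergence, we can fix $B$ so that $g=\sum_ig_i$
satisfies
\[
\|\varphi-\varphi*g\|_2^2\le\gamma(K)+2\eps/3
\]
for all large $W$. Also $\|g\|_2=O(e^{V^2/4})$, since $q\le V^2/4$. For
$f=\varphi*h$ we have $f(0)-\int fg=\langle h,\varphi-\varphi*g\rangle$. Hence
\begin{equation}\label{eq:pred}
\Big|f(0)-\int fg\Big|\le\sqrt{\gamma(K)+2\eps/3}
\qquad\text{whenever }\|f\|_H\le1.
\end{equation}

\emph{Step 3: bounded support.}
By~\eqref{eq:window}, we may replace $f$ by $f_W$ in~\eqref{eq:pred}. The part
of $\int f_Wg$ over $|y|>W^2$ has absolute value at most
\[
\|g\|_2\Big(\int_{|y|>W^2}e^{-|y|^2/W^2}dy\Big)^{1/2}
\le W^{O(1)}e^{W^2/4-W^2/2}=o(1).
\]
The remaining part equals $\int f\,d\nu$ for a signed measure $\nu$ that does
not depend on $f$. By the Cauchy--Schwarz inequality, its total variation is
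\[
\|\nu\|=O(W^{d/2}e^{V^2/4})=o(e^{W^2/4}).
\]
It is carried by the compact set $E$ of points $\beta y$ such that $|y|\le W^2$
and $y$ lies in one of the half-spaces~\eqref{eq:support}. All points of $E$
satisfy (b) for large $W$, because
\[
\beta(s_i+m+V/\pi)=s_i+W/\pi+m(1-1/\pi)-O(1/W)\ge s_i+W/\pi.
\]

\emph{Step 4: finitely many measurements.}
If $\nu=0$, the empty design works. Otherwise let $p=\lceil8W^4\rceil$. For
$|y|\le W^2$,
\[
\sum_{|\alpha|\ge p}e_\alpha(y)^2
=e^{-|y|^2}\sum_{j\ge p}\frac{|y|^{2j}}{j!}
\le\frac{W^{4p}}{p!}\le(e/8)^p\le e^{-p}.
\]
The vector $\|\nu\|^{-1}(\int e_\alpha\,d\nu)_{|\alpha|<p}$ lies in the convex
hull of the compact set $\{\pm(e_\alpha(y))_{|\alpha|<p}:y\in E\}$.
Carath\'eodory's theorem gives at most $p^d+1\le(9W^4)^d$ points $y_j\in E$ and
nonzero weights $a_j$ such that $\sum_j|a_j|\le\|\nu\|$ and
$\sum_ja_je_\alpha(y_j)=\int e_\alpha\,d\nu$ for $|\alpha|<p$. Expanding $f$ in
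the basis $e_\alpha$, we get
\[
\Big|\int f\,d\nu-\sum_ja_jf(y_j)\Big|\le2\|\nu\|e^{-p/2}=o(1)
\qquad(\|f\|_H\le1).
\]
Take $n_j=\lceil\frac12\omega^2e^{W^2/2}|a_j|/\|\nu\|\rceil$ measurements at
$y_j$, so that (a) holds. Give each of them the weight $a_j/n_j$
in~\eqref{eq:primal}. The noise term is
\[
\omega^2\sum_ja_j^2/n_j\le2\|\nu\|^2e^{-W^2/2}=o(1).
\]
The other term is at most $\gamma(K)+2\eps/3+o(1)$. This proves (c).
\end{proof}

\subsection{The Optimal Radius for Problem~\ref{prob:radius}}

\begin{theorem}\label{thm:radius}
Let $\rho=\frac1\pi\sqrt{2\log(n/\omega^2)}$. Suppose that
$n/\omega^2\to\infty$ and $n\ge(\log(n/\omega^2))^{2d+1}$, as happens when
$\omega$ is fixed and $n\to\infty$.
\begin{enumerate}
\item[(a)] Fix a nonempty closed convex set $K\subset\R^d$. Over designs of at
most $n$ measurements, each at distance at least $\rho$ from $K$, the infimum of
$\MSE(0\mid X)$ tends to $\gamma(K)$.
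\item[(b)] For $d=2$ and fixed $\Delta\in(0,1)$,
\[
r^*(n)=\rho+\frac{r_{max}}{\sqrt2}+o(1).
\]
\item[(c)] If the measurements in Problem~\ref{prob:radius} must lie in a
half-plane at distance $r$ from the origin, the supremum of $r$ is
$\rho+\frac12\Phi^{-1}(\Delta)+o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $W=\pi\rho$, so that $n=\omega^2e^{W^2/2}$. The design of
Lemma~\ref{lem:suf} has at most $n/2+(9W^4)^d$ measurements, which is eventually
at most $n$. This gives the upper bound in (a).

For the lower bound, consider any admissible design. The set in
Lemma~\ref{lem:nec} contains every $y$ such that the ball of radius $2\eps_W$
about $y$ lies in $K$. The measure of these points tends to that of the interior
of $K$. This equals $\gamma(K)$, since the boundary of a convex set is null.

For (b), the centered disk of radius $s=r_{max}/\sqrt2$ has measure
$1-e^{-2s^2}=\Delta$. Apply (a) to the disks of radii $s-\eps$ and $s+\eps$,
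where $0<\eps<s$. Their measures are below and above $\Delta$, respectively.
Hence eventually $\rho+s-\eps\le r^*(n)\le\rho+s+\eps$. For (c), argue in the
same way with the half-planes $\{y_1\le\frac12\Phi^{-1}(\Delta)\pm\eps\}$.
\end{proof}

In the original units, $\rho=\frac l\pi\sqrt{2\log(n\sigma_0^2/\omega^2)}$. For
fixed hyperparameters this is $\frac l\pi\sqrt{2\log n}+o(1)$.

\subsection{Asymptotically Optimal Trajectories for Problem~\ref{prob:team}}
Let $U$ be star-shaped about the depot, meaning that it contains the segment
from the origin to each of its points. Put $R=\max_{x\in U}|x|$. For each closed
unit grid square $Q$ that meets $U$, let $R_Q=\max_{x\in Q\cap U}|x|$. Define
\[
S(b)=\sum_{Q:\,R_Q>b}e^{\pi^2(R_Q-b)^2/2},\qquad
b_k=\min\{b\ge0:S(b)\le k\}.
\]
The minimum exists because $S$ is nonincreasing and right-continuous, and
$S(R)=0$. Informally, $S(b)$ counts the measurements needed to predict the part
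of $U$ beyond radius $b$ from within that radius.

The algorithm has a parameter $\eps\in(0,1)$. Write
\[
b=b_k,\qquad s=\tfrac12\Phi^{-1}(\Delta),\qquad r=b-s+2\eps,\qquad
\Delta'=\Phi(2s-\eps)<\Delta.
\]
Apply Lemma~\ref{lem:suf} with $d=1$ and $K=(-\infty,s-\eps]$, for which
$\gamma(K)<\Delta'$. For fixed $\omega$ and each $W\ge W_0$, we obtain a design
$X_W$ in $[s-\eps+W/\pi,\,W^2]$ with $O(e^{W^2/2})$ measurements and MSE at most
$\Delta'$ at the origin. The planar field restricted to a line is the
one-dimensional field, so $X_W$ can be laid along any ray.

\medskip\noindent\textbf{Algorithm 1} (\textsc{StopShort}).
\begin{enumerate}
\item Choose a maximal set $Y\subset U$ with pairwise distances at least
$\sqrt\Delta-\sqrt{\Delta'}$.
\item For each $y\in Y$ with $|y|>r$, let $W_y=\max\{W_0,\pi(|y|-b-\eps)\}$. Lay
$X_{W_y}$ along the ray from $y$ toward the depot. Send a separate robot for
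each of its measurements.
\item At each $y\in Y$ with $|y|\le r$, take $\lceil\omega^2/\Delta'\rceil$
measurements. Divide these among robots by the annuli and squares described in
the proof below.
\end{enumerate}

\begin{theorem}\label{thm:team}
Fix $\Delta\in(0,1)$ and $\omega,\eta,\zeta>0$. As $R\to\infty$,
\[
T_k^*=2b_k+\eta-\Phi^{-1}(\Delta)+o(1),
\]
uniformly over compact environments $U$ of radius $R$ that are star-shaped about
the depot, and over team sizes $R^{1+\zeta}\le k\le e^{\sqrt R}$.
\end{theorem}

\begin{proof}
Fix $\eps\in(0,1)$ and let $R$ be large. Constants may depend on $\Delta$,
$\omega$, $\eta$, $\zeta$ and $\eps$. Put $L=\log k\le\sqrt R$ and
$c=\zeta/(2+2\zeta)$, so that $R\le k^{1-2c}$. From $S(b)\le k$ we get
$0\le R-b\le\sqrt{2L}/\pi$. Hence only $O(R\sqrt L)$ squares have
$R_Q>b-|s|-1$. We will twice use the estimate
\begin{equation}\label{eq:small}
R\sqrt L\,k^c\le\sqrt L\,k^{1-c}=o(k).
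\end{equation}

\emph{Upper bound.}
\textsc{StopShort} gives MSE at most $\Delta'$ on $Y$. By the maximality of $Y$
and the Lipschitz property, it gives MSE at most $\Delta$ on $U$. We show that
it needs time at most $2r+\eta$ and only $o(k)$ robots. Note that each unit
square contains $O(1)$ points of $Y$.

In Step 2, the distance from $y$ to any of its measurements is at least
$s-\eps+W_y/\pi\ge|y|-r>0$. It is at most $W_y^2=O(L)$, which is less than
$|y|$. The measurements thus lie on the segment from $y$ to the depot, within
distance $r$ of the depot. They belong to $U$, and each robot finishes by time
$2r+\eta$.

By~\eqref{eq:small}, the points with $e^{W_y^2/2}\le k^c$ use $o(k)$ robots in
total. Any other point has $W_y=\pi(|y|-b-\eps)\ge\sqrt{2cL}$. If it lies in the
square $Q$, then $\pi(R_Q-b)\ge W_y+\pi\eps$, and so
\[
e^{W_y^2/2}\le e^{-\pi\eps\sqrt{2cL}}\,e^{\pi^2(R_Q-b)^2/2}.
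\]
These points use $O(e^{-\pi\eps\sqrt{2cL}}S(b))=o(k)$ robots.

For Step 3, consider any subset of $Y$ lying in a square of side $t\ge1$.
Visiting its points cell by cell in lawn-mower order gives a closed tour that
takes time at most $Ct^2$, measurements included, for a constant $C\ge1$. There
are $O(R)$ points with $r-C<|y|\le r$, and we give each of their measurements
its own robot. For each $u=C,2C,4C,\dots$ with $u\le r$, cover the annulus
$r-2u<|y|\le r-u$ with $O(R)$ squares of side $\sqrt{u/C}$. One robot serves the
points of the annulus in one square in time at most $2(r-u)+u\le2r$. Step 3
therefore uses $O(R\log R)=o(k)$ robots. We conclude that
\[
T_k^*\le2b+\eta-2s+4\eps.
\]

\emph{Lower bound.}
Suppose that a feasible plan finishes by time $2r'+\eta$, where $r'=b-s-3\eps$.
Then all its measurements satisfy $|x_j|\le r'$.

By the minimality of $b$, we have $S(b-\eps)>k$. Let $\mathcal Q$ be the set of
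squares whose term in $S(b-\eps)$ is at least $k^c$. By~\eqref{eq:small}, their
terms sum to at least $k/2$. For $Q\in\mathcal Q$, choose $x_Q\in Q\cap U$ with
$|x_Q|=R_Q$, and put $W_Q=\pi(R_Q-b+2\eps)$. Then
$\sqrt{2cL}+\pi\eps\le W_Q\le2\sqrt L$, and
\begin{equation}\label{eq:demand}
\sum_{Q\in\mathcal Q}e^{W_Q^2/2}\ge\tfrac12k\,e^{\pi\eps\sqrt{2cL}}.
\end{equation}

All measurements lie in a half-plane at distance $R_Q-r'=W_Q/\pi+s+\eps$ from
$x_Q$. If~\eqref{eq:count} held for $x_Q$ and $W_Q$, Lemma~\ref{lem:nec} would
give
\[
\MSE(x_Q\mid X)\ge\Phi(2s+2\eps-2\eps_{W_Q})-\eps_{W_Q}>\Delta.
\]
So~\eqref{eq:count} fails for every $Q\in\mathcal Q$. Summing over $\mathcal Q$
and using $W_Q^2\le4L$ and~\eqref{eq:demand}, we obtain
\begin{equation}\label{eq:double}
\sum_j\sum_{Q\in\mathcal Q}e^{-|x_j-x_Q|^2/(4L)}
\ge\tfrac12\omega^2k\,e^{\pi\eps\sqrt{2cL}}.
\end{equation}

We now bound the left side from above. There is one point $x_Q$ per square, so
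$\sum_Qe^{-|x-x_Q|^2/(8L)}=O(L)$ for every $x$. Call a measurement \emph{outer}
if $|x_j|\ge b-1-4L$. A robot that takes an outer measurement travels for time
at least $2(b-1-4L)$, which leaves it time for $O(L)$ measurements. The outer
measurements thus contribute $O(kL^2)$.

Any other measurement is at distance at least $4L$ from every $x_Q$. Its inner
sum in~\eqref{eq:double} is therefore $O(Le^{-2L})=O(L/k^2)$. The plan has
$O(kR)=O(k^2)$ measurements, so these contribute $O(L)$ in total.

The left side of~\eqref{eq:double} is thus $O(kL^2)$, which is a contradiction
for large $R$. Hence $T_k^*\ge2b+\eta-2s-6\eps$. Since $2s=\Phi^{-1}(\Delta)$
and $\eps$ is arbitrary, the theorem follows.
\end{proof}

\section{Examples and Comparisons}\label{sec:examples}

\subsection{Polygons and Disks}
For two common shapes, the optimal time has a closed form.

\begin{corollary}\label{cor:shapes}
Assume the hypotheses of Theorem~\ref{thm:team}. If $U$ is the dilation by $R$
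of a fixed convex polygon that contains the depot and has radius one about it,
then
\[
T_k^*=2R+\eta-\frac2\pi\sqrt{2\log k}-\Phi^{-1}(\Delta)+o(1).
\]
If $U$ is the disk of radius $R$ centered at the depot, then
\[
T_k^*=2R+\eta-\frac2\pi\sqrt{2\log(k/R)}-\Phi^{-1}(\Delta)+o(1).
\]
\end{corollary}

\begin{proof}
Write a point of the fixed polygon as a convex combination $x=\sum_it_iv_i$ of
its vertices. Then $|x|^2\le1-\sum_{i<j}t_it_j|v_i-v_j|^2$. If $|x|\ge1-\delta$,
the largest $t_i$ is therefore $1-O(\delta)$, and $x$ is within $O(\delta)$ of a
vertex. After dilation, $O(u^2)$ squares have $R_Q>R-u$ for $u\ge1$, and at
least one has $R_Q=R$. Thus
\[
e^{\pi^2u^2/2}\le S(R-u)\le O(u^2)\,e^{\pi^2u^2/2},
\]
which gives $R-b_k=\frac1\pi\sqrt{2\log k}+o(1)$.

For the disk, $\Omega(R)$ squares have $R_Q=R$ and $O(Ru)$ squares have
$R_Q>R-u$. The same calculation gives
$R-b_k=\frac1\pi\sqrt{2\log(k/R)}+o(1)$.
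\end{proof}

The formulas differ because a team can concentrate near the farthest vertices of
a polygon, whereas it must spread along the whole rim of a disk.

\subsection{Comparison with Simpler Bounds and Plans}\label{sec:compare}
Suppose that all measurements are at distance at least $r$ from the origin.
Taking $f=\kappa(0,\cdot)$ in~\eqref{eq:dual} gives
$\MSE(0\mid X)\ge(1+n\omega^{-2}e^{-r^2})^{-1}$. For fixed $\omega$ and
$\Delta$, decay of the correlation thus shows that $\Omega(e^{r^2})$
measurements are needed. By Theorem~\ref{thm:radius}, the true number is
\[
\exp\Big(\frac{\pi^2}{2}\big(r-r_{max}/\sqrt2+o(1)\big)^2\Big).
\]

Now consider any plan that measures within a fixed distance $r_0$ of every point
of $U$, as the multi-robot algorithm of~\cite{ST} does. It takes time at least
$2(R-r_0)+\eta$. On the polygons of Corollary~\ref{cor:shapes}, it is slower
than the optimum by at least $\frac2\pi\sqrt{2\log k}-O(1)$. The corollary also
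shows that no plan gains more than $\frac2\pi\sqrt{2\log k}+O(1)$ over the round
trip. In this range of team sizes, the gain from stopping short is unbounded but
is a vanishing fraction of the mission time.

\section{Conclusion}\label{sec:conclusion}
We determined the sensing radius of a squared-exponential field up to an
additive $o(1)$ as the number of noisy measurements grows. The same necessary
and sufficient conditions give the optimal time for a large team on a large
star-shaped environment, again up to $o(1)$.

The matching designs extrapolate with large weights and rely on the kernel being
exactly correct. They show what the model permits, and the cautions
of~\cite{KO} about that model apply to them. Explicit error terms for practical
values of $n$ remain open. So does the sharp radius when $\Delta$ decreases with
$n$.

\appendices
\section{Proof of Lemma~\ref{lem:phase}}\label{app:phase}
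Let $\ell(t)=\log|(W+t)/(W-t)|$. For $\operatorname{Im}z>0$, define
\[
\Lambda(z)=\int_{-W}^W\frac{d\lambda}{\lambda-z}=\log\frac{z-W}{z+W},\qquad
\Theta(z)=\frac{W^2}4+\frac{(z^2-W^2)\Lambda(z)-2Wz}{4\pi i}.
\]
As the Cauchy integral of an $L^2$ function, $\Lambda$ belongs to $H^2$. Its
boundary values are $-\ell(t)+i\pi\one_{\{|t|<W\}}$.

The factor $z^2-W^2$ makes $\Theta$ continuous up to the real line. There its
real part is $q$, and $\Theta(0)=0$. Differentiation gives
\[
\Theta'(z)=\frac{z\Lambda(z)}{2\pi i}.
\]
The imaginary part of $\Theta$ on $\R$ therefore has derivative
$t\ell(t)/(2\pi)$ away from $\pm W$, so it equals $\theta$. At infinity,
$\Lambda(z)=-2W/z+O(|z|^{-3})$, so $\Theta(z)-iWz/\pi\to W^2/4$. This proves (a).

For (b), put $G(z)=\int\log(1-z^2/\lambda^2)\,d\mu(\lambda)$ in the upper
half-plane, with the principal logarithm. Since $\ell$ is odd,
\[
G'(z)=\frac z{\pi^2}\int_0^\infty\frac{\lambda\ell(\lambda)}{z^2-\lambda^2}
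\,d\lambda
=\frac z{2\pi^2}\int_\R\frac{\ell(\lambda)}{z-\lambda}\,d\lambda.
\]
The Schwarz formula for $H^2$ states that
$\Lambda(z)=\frac1{\pi i}\int_\R
\frac{\operatorname{Re}\Lambda(\lambda)}{\lambda-z}\,d\lambda$.
The last integral in the display is therefore $\pi i\Lambda(z)$, and
$G'=-\Theta'$. Both $G(iy)$ and $\Theta(iy)$ tend to zero as $y\downarrow0$, so
$G=-\Theta$.

Take real parts at $z=t+iy$ and let $y\downarrow0$. The integrands
$\log|1-z^2/\lambda^2|$ converge in $L^2$ on bounded intervals and are uniformly
$O(\lambda^{-2})$ at infinity. The density of $\mu$ is locally square integrable
and bounded at infinity. We may thus pass to the limit, which gives the first
identity.

Finally, $\Theta(z)=z^2/4+O(|z|^3)$ near zero, so $G(iy)/y^2\to1/4$. By monotone
convergence, this limit is also $\int\lambda^{-2}d\mu$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:psi}}\label{app:psi}
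Define $\lambda_j\ge0$ by $\theta(\lambda_j)=j\pi$ for $j\ge0$. Each interval
$I_j=[\lambda_j,\lambda_{j+1}]$ has $\mu$-measure one. Let
\[
P(z)=\prod_{j\ge1}\big(1-z^2/\lambda_j^2\big).
\]
By~\eqref{eq:theta}, $\lambda_j/j\to\pi^2/W$. Comparing
$\prod_j(1+|z|^2/\lambda_j^2)$ with the product formula for $\sinh$ shows that
$P$ is entire of exponential type at most $W/\pi$. We estimate $P$ on the real
line in two ranges.

\emph{The range $0\le t\le W^{1/4}$.}
By~\eqref{eq:theta}, $\lambda_1\asymp W^{1/3}$ and
$\int_{I_0}\lambda^{-2}d\mu=O(W^{-2/3})$. Since $\lambda^{-2}$ is decreasing,
\[
\int_{\lambda_1}^\infty\lambda^{-2}d\mu\le\sum_{j\ge1}\lambda_j^{-2}
\le\int_0^\infty\lambda^{-2}d\mu.
\]
Lemma~\ref{lem:phase}(b) now gives $\sum_j\lambda_j^{-2}=1/4+O(W^{-2/3})$. For
large $W$ we have $t<\lambda_1$, so $\log(1-u)\le-u$ yields
\begin{equation}\label{eq:low}
0<P(t)\le\big(1+O(W^{-1/6})\big)e^{-t^2/4}.
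\end{equation}
For fixed $t$, the expansion $\log(1-u)=-u+O(u^2)$ also shows that
$P(t)\to e^{-t^2/4}$ as $W\to\infty$.

\emph{The range $t\ge W^{1/4}$.}
Suppose that $t$ lies in the interior of $I_J$; otherwise $P(t)=0$. The function
$h(\lambda)=\log|1-t^2/\lambda^2|$ decreases on $(0,t)$ and increases on
$(t,\infty)$. Thus $h(\lambda_j)\le\int_{I_{j-1}}h\,d\mu$ for $1\le j\le J$, and
$h(\lambda_j)\le\int_{I_j}h\,d\mu$ for $j>J$. These inequalities use every
interval except $I_J$ once. Summing them and applying
Lemma~\ref{lem:phase}(b), we get
\[
\log|P(t)|\le-q(t)-\int_{I_J}h\,d\mu.
\]
To bound the last term, note that
\[
-h(\lambda)\le\log\frac{\lambda}{|\lambda-t|}
\le2\log\big(1+\sqrt t\,|\lambda-t|^{-1/2}\big).
\]
We have $\theta'(\lambda)=Wg(\lambda/W)$ for a fixed function $g$ that is
bounded apart from logarithmic singularities at $\pm1$. Hence
$\int_{t-1}^{t+1}\theta'(\lambda)^4d\lambda=O(W^5)$, uniformly in $t$. Use
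H\"older's inequality with exponents $4/3$ and $4$ where $|\lambda-t|\le1$, and
use $\mu(I_J)=1$ elsewhere. This gives
\[
\int_{I_J}|\lambda-t|^{-1/2}d\mu=O(W^{5/4}).
\]
Jensen's inequality for the probability measure $\mu|_{I_J}$ now yields, with an
absolute constant $C$,
\begin{equation}\label{eq:high}
|P(t)|\le C\,tW^{5/2}e^{-q(t)}\le C\,t^{11}e^{-q(t)}.
\end{equation}

\emph{Definition of $\psi$.}
Let $a=W^{-1/8}$, and set
\[
M(z)=P(z)\Big(\frac{\sin az}{az}\Big)^{2d+24},\qquad
\hat\psi(\xi)=c_dM(|\xi|).
\]
The new factor has modulus at most one on $\R$ and tends to one pointwise. For
$t\ge W^{1/4}$ we have $at\ge\sqrt t$. By~\eqref{eq:high}, it follows that
$|M(t)|\le t^{-d}e^{-q(t)}$ in this range when $W$ is large.

Together with~\eqref{eq:low}, this proves (a). It also proves (b), because
$\int_{|\xi|>W}|\xi|^{-2d}d\xi\to0$. Since $\hat\psi\to\hat\varphi$ pointwise,
(c) follows from (a), (b), dominated convergence and Plancherel's theorem. The
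function $\psi$ is real and even because $\hat\psi$ is.

\emph{The support.}
The function $M$ is even, entire, bounded on $\R$ and of exponential type at
most $\tau=W/\pi+(2d+24)a$. By the Phragm\'en--Lindel\"of theorem,
$|M(z)|\le e^{\tau|\operatorname{Im}z|}\sup_\R|M|$~\cite[Ch.~6]{Boas}. As $M$ is
even, $\hat\psi$ extends to an entire function of $w\in\mathbb C^d$, equal to
$c_dM(z)$ where $z^2=\sum_iw_i^2$. Moreover,
\[
2(\operatorname{Im}z)^2=|z^2|-\operatorname{Re}z^2\le2|\operatorname{Im}w|^2.
\]
Thus $|\hat\psi(w)|$ is at most a constant times
$e^{\tau|\operatorname{Im}w|}$. By the Paley--Wiener--Schwartz
theorem~\cite[Theorem~7.3.1]{Hormander}, an entire function with this bound is
the Fourier transform of a distribution supported in $\{|y|\le\tau\}$. This
completes the proof.\hfill$\square$

\end{document}
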